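# Injective Extensions of Non-Recursive Logically Constrained Term Rewrite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complement of the left-hand sides of a logically constrained term rewrite system lists the cases that the system leaves undefined. We ask when these cases can be defined without destroying injectivity. We consider free constructors over built-in integers, constraints of linear integer arithmetic, and finite sets of linear non-erasing rules with constructor right-hand sides. We show that it is decidable whether an injective system of this kind extends to a quasi-reducible injective system of the same kind. For a fixed signature, and rules whose domains and ranges are given without quantifiers, the problem is in PP, and it is PP-complete for integer lists. We also give a decidable characterization of the signatures over which two sets of constrained linear patterns that embed into each other by such rules are always in bijection by such rules. Lists and trees of integers have this Schröder–Bernstein property, although unlabelled trees do not. The existence of a bijective extension is decidable for these signatures, and also whenever every recursive sort can store an integer.

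## 1 Introduction

A *complement* of a set of patterns describes, again by patterns, the ground constructor instances that the set misses. Complements of linear patterns can be computed with a difference operator [14]. Nishida, Kojima, and Nakamura [16] carried this operator over to the constrained linear patterns of *logically constrained term rewrite systems* (LCTRSs) [13]. They use it to decide *quasi-reducibility*, i.e., whether every ground pattern is reducible. Their result covers left-linear LCTRSs whose theory is decidable and whose theory sorts have no user-defined constructors.

Once a complement is known, a system is easily made quasi-reducible. One adds a rule for each missing pattern and returns a default value, as in the running example of [16]. This does not work when the function must also be run backwards, as in reversible programming by pattern matching [1,20]. The missing arguments must then be sent injectively to the missing results, so two complements have to be compared.

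**Example 1.1.** Consider the following LCTRS over integer lists:

$$\mathcal R_1=\{\ \mathsf f(\mathsf{cons}(x,\mathsf{cons}(y,zs)))\to\mathsf{cons}(z,zs)\ \ [x=0\land z=2y]\ \}.$$

The missing arguments are the lists of length at most one and the longer lists with a non-zero head. The missing results are $\mathsf{nil}$ and the lists with an odd head. Adding the following rules makes $\mathsf f$ a bijection:

$$\begin{array}{rcll}
\mathsf f(\mathsf{nil})&\to&\mathsf{nil}\\
\mathsf f(\mathsf{cons}(x,\mathsf{nil}))&\to&\mathsf{cons}(z,\mathsf{nil})&[z=2x+1]\\
\mathsf f(\mathsf{cons}(x,\mathsf{cons}(y,zs)))&\to&\mathsf{cons}(z,\mathsf{cons}(y,zs))&[x>0\land z=2x-1]\\
\mathsf f(\mathsf{cons}(x,\mathsf{cons}(y,zs)))&\to&\mathsf{cons}(z,\mathsf{cons}(y,zs))&[x<0\land z=2x+1].
\end{array}$$

The next system also misses infinitely many arguments and infinitely many results:

$$\mathcal R_2=\{\ \mathsf f(\mathsf{cons}(x,\mathsf{cons}(y,\mathsf{cons}(z,zs))))\to\mathsf{cons}(y,\mathsf{cons}(z,zs))\ \ [x=0]\ \}.$$

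However, no finite set of rules of this form makes it total and injective.

In this paper, we decide whether such an extension exists. Both the given and the added rules are linear and non-erasing, have constructor right-hand sides, and use constraints of linear integer arithmetic. Thus they inspect and rebuild a bounded part of their argument. Some restriction of this sort is needed, because with arbitrary recursion only the cardinalities of the two complements would matter.

We also study extensions to bijections. For these, the presence of built-in integers changes the answer.

**Example 1.2.** Over unlabelled binary trees, let $\mathcal R_3=\{\mathsf h(\mathsf{leaf},x)\to\mathsf{node}(\mathsf{leaf},x)\}$. Its missing arguments and missing results embed into each other, yet it has no bijective extension. If the leaves carry integers, then the corresponding system $\mathcal R_4=\{\mathsf h(\mathsf{leaf}(y),x)\to\mathsf{node}(\mathsf{leaf}(y),x)\}$ has one.

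For the class of rules above, our contributions are:

1. a complete numerical criterion for embedding one set of constrained linear patterns into another, which decides the existence of injective extensions (Theorem 4.6 and Corollary 4.7);
2. membership in PP for each fixed signature, when domains and ranges are given without quantifiers, with a matching lower bound for integer lists (Theorem 4.9);
3. a decidable characterization of the signatures with the Schröder–Bernstein property (Theorem 5.2); and
4. decidability of bijective extension for those signatures, and for signatures in which every recursive sort can store an integer (Corollary 5.4 and Theorem 5.6).

## 2 Preliminaries

In this section, we fix our setting and reduce the extension problems to comparisons of complements.

A signature consists of the theory sort *int*, finitely many *term sorts*, and finitely many constructors, each with a term sort as its result. The ground constructor terms of sort *int* are the integers. We assume that every sort has a ground constructor term. Booleans stored in data are treated as a term sort with two constants.

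We regard a pattern $f(t_1,\dots,t_k)$ as a constructor term of a new sort whose only constructor is $f$. From now on, "term" means constructor term. A *term variable* is a variable of a term sort, and a term is *value-free* if it contains no integer.

A *constraint* is a Boolean combination of linear inequalities and congruences over $\mathbb Z$. By quantifier elimination, every Presburger formula can effectively be replaced by a constraint. "Definable" means definable by a constraint.

**Theorem 2.1 (Cluckers [7, Sections 3 and 4]).** *Non-empty definable sets have a dimension that is invariant under definable bijections, with $\dim\mathbb Z^d=d$ and $\dim(S\cup S')=\max(\dim S,\dim S')$. Finite sets have dimension $0$. An infinite definable set has a dimension $d\ge1$ and is in definable bijection with $\mathbb Z^d$.*

Since Presburger arithmetic is decidable, we can test a definable set for finiteness. We can then find its elements, or $d$ and the bijection, by enumeration.

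**Definition 2.2 (cell, region).** A *cell* $s[\phi]$ consists of a value-free linear term $s$ and a constraint $\phi$ whose variables occur in $s$. Its *solution set* is the set of assignments to all integer variables of $s$ that satisfy $\phi$. We write $\mathcal G(s[\phi])$ for the set of ground instances of $s$ that satisfy $\phi$, and $\mathcal G(P)$ for the union over a finite set $P$ of cells. A set $A=\mathcal G(P)$ is a *region*. We call $P$ a *partition* of $A$ if no two of its cells have a common instance.

*Splitting* a term variable $x$ replaces a cell by one cell for each constructor $c$ of the sort of $x$, obtained by substituting $c(y_1,\dots,y_k)$ for $x$ with fresh $y_i$.

Let $\Pi$ be a finite prefix-closed set of positions. A *$\Pi$-skeleton* is a value-free linear term that has constructors only at positions in $\Pi$ and term variables only outside $\Pi$. Up to renaming, there are finitely many $\Pi$-skeletons, and every ground term is an instance of exactly one.

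Suppose that $\Pi$ contains all constructor positions of some given cells. Repeated splitting turns their terms into $\Pi$-skeletons. Hence every set formed from these cells by unions and differences has a partition into cells $s[\phi_s]$, where $s$ ranges over the $\Pi$-skeletons and $\phi_s$ is a Boolean combination of renamed copies of the given constraints. The difference operator of [16] computes partitions of differences without listing all skeletons.

**Definition 2.3 (reversible system).** A *rule* $\ell\to r\ [\phi]$ consists of value-free linear terms $\ell,r$ with the same term variables, and a constraint $\phi$ whose variables occur in $\ell$ or $r$. It denotes the set of pairs $(\ell\gamma,r\gamma)$, where $\gamma$ is a ground substitution satisfying $\phi$. A finite set of rules is *reversible* if the union of these relations is a partial injective function.

For regions $A,B$, we write $A\cong B$ if some reversible system has domain $A$ and range $B$. We write $A\preceq B$, and say that $A$ *embeds* into $B$, if some reversible system has domain $A$ and range contained in $B$.

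Integer literals and calculations are expressed in $\phi$, as in Example 1.1. By quantifier elimination, the domain and the range of a rule are each given by a cell.

**Lemma 2.4.** *The composition of the relations of two rules is empty or is the relation of a computable rule.*

*Proof.* Rename $\ell\to r\ [\phi]$ and $\ell'\to r'\ [\phi']$ apart. If $r$ and $\ell'$ do not unify, the composition is empty. Otherwise let $\sigma$ be their most general unifier. As $r$ and $\ell'$ are linear and share no variable, $r\sigma$ is linear. Hence $\ell\sigma$ and $r'\sigma$ are linear and value-free, and both have the term variables of $r\sigma$. Take $\ell\sigma\to r'\sigma$ with the constraint $\phi\sigma\land\phi'\sigma$, in which the variables occurring on neither side are existentially quantified. ∎

By composing with the identity rules of the cells of a partition, we can restrict a rule to any region.

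**Definition 2.5 (extension).** Let $\mathcal R$ be a reversible system *for* $f:\iota_1\times\dots\times\iota_k\to\kappa$, meaning that its left-hand sides are rooted by $f$ and its right-hand sides have sort $\kappa$. An *injective extension* of $\mathcal R$ is a reversible system $\mathcal R'\supseteq\mathcal R$ for $f$ that is quasi-reducible, i.e., defined on every ground $f(t_1,\dots,t_k)$. It is *bijective* if its range contains every ground term of sort $\kappa$.

Let $A_{\mathcal R}$ be the region of ground patterns $f(t_1,\dots,t_k)$ outside the domain of $\mathcal R$. Let $B_{\mathcal R}$ be the region of ground terms of sort $\kappa$ outside its range.

**Proposition 2.6.** *$\mathcal R$ has an injective extension iff $A_{\mathcal R}\preceq B_{\mathcal R}$, and a bijective extension iff $A_{\mathcal R}\cong B_{\mathcal R}$.*

*Proof.* Given an extension, restrict it to $A_{\mathcal R}$. By injectivity, the range of the restriction lies in $B_{\mathcal R}$, and it equals $B_{\mathcal R}$ if the extension is bijective. Conversely, add to $\mathcal R$ a system witnessing $\preceq$ or $\cong$. ∎

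## 3 Weights of Constrained Patterns

In this section, we translate $\cong$ and $\preceq$ into relations between polynomials. The method is that of Blass [4] for unlabelled trees, which we adapt to several sorts and to constraints.

### 3.1 Polynomials of Sorts

The *sort graph* has an edge from each term sort to the argument sorts of its constructors. A sort is *recursive* if it lies on a cycle or is *int*. We use the set $\mathcal X$ of recursive sorts as indeterminates, writing $Z$ for *int*. For a term sort $\iota$, let

$$p_\iota=\sum_{c\,:\,\iota_1\times\dots\times\iota_k\to\iota}\langle\iota_1\rangle\cdots\langle\iota_k\rangle\ \in\mathbb N[\mathcal X],$$

where $\langle\kappa\rangle=\kappa$ for recursive $\kappa$, and $\langle\kappa\rangle=p_\kappa$ otherwise. This is well-founded, since non-recursive sorts lie on no cycle. We read a polynomial as a multiset of monomials.

**Definition 3.1 (step).** For a monomial $u$, the *steps* are

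$$uX\to u\,p_X\quad(X\in\mathcal X\setminus\{Z\}),\qquad uZ\to uZ+u,\qquad uZ\to 2uZ.$$

A step may be applied to any one monomial of a polynomial. We write $\approx$ for the equivalence generated by $\to$, and $a\lesssim b$ if $a+c\approx b$ for some $c\in\mathbb N[\mathcal X]$.

Both $\approx$ and the preorder $\lesssim$ are compatible with sums and products.

**Lemma 3.2.** *The relation $\to$ is confluent.*

*Proof.* Write $a\Rightarrow b$ if $b$ results from applying at most one step to each monomial of $a$. It suffices to prove the diamond property of $\Rightarrow$ for two different steps from one monomial. Steps at different sorts lead from $uXY$ to some $upY$ and $uXq$, and both reduce by $\Rightarrow$ to $upq$. The two steps at $Z$ lead to $uZ+u$ and $2uZ$, and both reduce to $2uZ+u$. ∎

### 3.2 Correctness of Weights

**Definition 3.3 (weight).** For a definable set $S$, let $\langle S\rangle=|S|$ if $S$ is finite, and $\langle S\rangle=Z^{\dim S}$ otherwise. A cell with solution set $S$ and term variables of sorts $\iota_1,\dots,\iota_k$ has *weight* $\langle S\rangle\langle\iota_1\rangle\cdots\langle\iota_k\rangle$. The weight of a partition is the sum of the weights of its cells.

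**Example 3.4.** For integer lists we have $p_L=1+ZL$. The missing arguments and results of $\mathcal R_1$ have partitions of weights $1+Z+Z^2L$ and $1+ZL$. For $\mathcal R_2$, the weights are $1+Z+Z^2+Z^3L$ and $1+Z$.

**Lemma 3.5.** *Any two partitions of a region have $\approx$-equivalent weights.*

*Proof.* The steps at $Z$ give $Z^d+Z^j\approx Z^d$ for $d\ge1$ and $0\le j\le d$. By Theorem 2.1, it follows that

$$\langle S\uplus S'\rangle\approx\langle S\rangle+\langle S'\rangle\qquad\text{and}\qquad\langle S\times\mathbb Z\rangle\approx\langle S\rangle Z.$$

By the second law and $\langle\iota\rangle\approx p_\iota$, splitting preserves weights up to $\approx$. Split both partitions down to $\Pi$-skeletons for a common $\Pi$. For each skeleton, the solution sets on the two sides partition the same definable set, so the first law applies. ∎

We write $w(A)$ for the weight of any partition of $A$.

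**Theorem 3.6 (correctness of weights).** *For regions $A,B$:*

1. *$A\cong B$ iff $w(A)\approx w(B)$;*
2. *if $a\lesssim w(B)$, then some region $B'\subseteq B$ has $w(B')\approx a$;*
3. *$A\preceq B$ iff $w(A)\lesssim w(B)$.*

*In 1 and 3, a witnessing system is computable when it exists.*

*Proof.* Suppose that $A\cong B$. By restriction, we may assume that the rules of the witness have disjoint domains, and hence disjoint ranges. Take one rule and fix ground terms for its term variables. The rule then gives a definable bijection between the solution sets of its domain and range cells. These cells therefore have equal weights, and $w(A)\approx w(B)$.

Call a cell *standard* if its term variables have recursive sorts and its solution set is a singleton or infinite. Its weight is a monomial. Every region has a partition into standard cells. Moreover, each step from the weight of such a partition is realized exactly by a refinement into standard cells:

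- For $uX\to up_X$, split a variable of sort $X$, and then split variables of non-recursive sorts until none remains.
- For a step at $Z$, identify the solution set with $\mathbb Z^d$. Divide it according to whether the first coordinate is zero, or according to its parity.

Now let $w(A)\approx w(B)$. By Lemma 3.2, $A$ and $B$ have standard partitions of equal weight. Pair off cells of equal weight. For each pair, match the term variables by sort, and take as constraint a definable bijection between the solution sets. The resulting rules witness $A\cong B$.

For 2, let $a+c\approx w(B)$. By Lemma 3.2, $B$ has a standard partition of weight $a'+c'$ with $a\to^*a'$ and $c\to^*c'$. Take the cells that make up $a'$.

Statement 3 follows from 1, 2, and $w(B)\approx w(B')+w(B\setminus B')$ for regions $B'\subseteq B$. The polynomials, reducts, and bijections used above can all be found by enumeration. ∎

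## 4 Injective Extensions

In this section, we first attach multiplicities to polynomials. We then show that they determine $\lesssim$, and finally bound the cost of comparing them.

### 4.1 Multiplicities

A *move* on a monomial replaces one factor $X\ne Z$ by a monomial of $p_X$, or deletes one factor $Z$. We write $m\sqsubseteq n$ if a possibly empty sequence of moves leads from $n$ to $m$, and $m\sim n$ if $m\sqsubseteq n\sqsubseteq m$. We use the following facts freely:

- $m\sqsubseteq n$ implies $m\lesssim n$.
- $m\sqsubseteq n_1n_2$ iff $m=m_1m_2$ for some $m_1\sqsubseteq n_1$ and $m_2\sqsubseteq n_2$.
- $1\sqsubseteq X$, since $X$ has a ground term. Hence $m\sqsubseteq n$ whenever $m$ divides $n$.
- For $X,Y\in\mathcal X$, we have $Y\sqsubseteq X$ iff the sort graph has a path from $X$ to $Y$.

Let $D(a)$ be the set of monomials $m$ such that $m\sqsubseteq n$ for some monomial $n$ of $a$. It is the commutative image of the sentential forms of a context-free grammar. By Parikh's theorem [18], it is an effectively definable set of exponent vectors. In particular, $\sqsubseteq$ is decidable.

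A *component* is a $\sim$-class of recursive sorts. Components are partially ordered by $\sqsubseteq$.

**Definition 4.1 (thin and thick).** A component $C\neq\{Z\}$ is *unary* if

$$p_X=\sum_{Y\in C}M_{XY}\,Y+g_X\qquad\text{for all }X\in C,$$

where $M$ is a matrix over $\mathbb N$ and no sort of $C$ occurs in any $g_X$. It is *thin* if, in addition, every row of $M$ has sum $1$. All other components, including $\{Z\}$, are *thick*. A monomial is *thin* if all its factors lie in thin components, and *thick* otherwise. In particular, $1$ is thin.

In a thin component we have $p_X=X^++g_X$, where $X\mapsto X^+$ is a cycle through $C$. A move from $X$ to $X^+$ is called *idle*. Idle moves preserve the $\sim$-class of a monomial.

**Definition 4.2 (multiplicity).** For monomials $m,n$, let

$$\mu_m(n)=\begin{cases}0&\text{if }m\not\sqsubseteq n,\\ 1&\text{if }m\sim n\text{ and }n\text{ is thin},\\ \infty&\text{otherwise.}\end{cases}$$

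We extend $\mu_m$ additively to polynomials.

If $\mu_m(a)$ is finite, then it is the number of monomials of $a$ equivalent to $m$.

**Example 4.3.** The sort $L$ of integer lists is thick. The chain $1\sqsubseteq Z\sqsubseteq Z^2\sqsubseteq\cdots\sqsubseteq L\sqsubseteq L^2$ is strict, while $ZL\sim L$. The sort $N$ of Peano numerals, with $p_N=1+N$, is thin. We have $\mu_N(2N)=2$ and $\mu_N(N^2)=\infty$.

**Lemma 4.4 (invariance).**

1. *If $n$ is thin, then every sequence of moves from $n$ to a monomial $m\sim n$ consists of idle moves. In particular, $m$ is thin.*
2. *If $a\approx b$, then $D(a)=D(b)$ and $\mu_m(a)=\mu_m(b)$ for all $m$.*

*Proof.* For 1, continue the sequence until it returns to $n$. Suppose that it contains a non-idle move. Choose a maximal component $C$ among those at which such a move is made. A move at another component that creates a factor in $C$ would be non-idle and above $C$, so no such move occurs. Thus $n$ already has a factor in $C$, and $C$ is thin. The number of factors in $C$ then never increases, and it decreases at a non-idle move at $C$. This contradicts the return to $n$.

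For 2, consider a step $n\to e$. Every monomial of $e$ is $\sqsubseteq n$, and we claim that some monomial $n'$ of $e$ satisfies $n'\sim n$. For a step at $Z$, take $n'=n$. For a step at $X\neq Z$, the sort $X$ lies on a cycle, so some monomial of $p_X$ has a factor $Y\sim X$. This proves the claim, and hence $D(n)=D(e)$.

If $\mu_m(n)=0$, then $\mu_m(e)=0$. If $\mu_m(n)=\infty$, then $\mu_m(n')=\infty$, because thinness is preserved by $\sim$. If $\mu_m(n)=1$, the step has the form $uX\to uX^++ug_X$. Here $\mu_m(uX^+)=1$. By 1, the monomials of $ug_X$ are strictly below $n\sim m$, so they contribute $0$. ∎

**Lemma 4.5.** *If $\mu_m(n)=\infty$, then $n+m\lesssim n$.*

*Proof.* We first show that $X+1\lesssim X$ for all $X\in\mathcal X$, and that $2X\lesssim X$ for thick $X$. Both claims hold for $Z$. The sorts of another component $C$ are related by $\lesssim$ in both directions, so it suffices to prove each claim for one $X\in C$.

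Let $X$ be the sort of a smallest ground term whose sort is in $C$. Then $p_X$ has a monomial without a factor in $C$. It also has one with a factor $Y\in C$. Hence $X\gtrsim Y+1\gtrsim X+1$.

Let $C$ be thick. If $C$ is unary, then some row of $M$ has sum at least $2$, and $X\gtrsim2X$ for the sort $X$ of that row. Otherwise some $p_X$ has a monomial divisible by $YV$ with $Y\in C$ and $V\in\mathcal X$. As $V\gtrsim V+1\gtrsim2$, we obtain $X\gtrsim2Y\gtrsim2X$.

Now let $\mu_m(n)=\infty$. If $n$ is thick, then $n+m\lesssim2n\lesssim n$. If $n$ is thin, then $m\not\sim n$, so a sequence of moves from $n$ to $m$ has a first non-idle move. Let it be made at the factor $X$ of a monomial $uX\sim n$. Then $n\gtrsim uX\approx uX^++ug_X\gtrsim n+m$. ∎

### 4.2 Decidability and Complexity

**Theorem 4.6 (embedding criterion).** *For $a,b\in\mathbb N[\mathcal X]$, the following are equivalent:*

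1. *$a\lesssim b$;*
2. *$\mu_m(a)\le\mu_m(b)$ for all monomials $m$;*
3. *$\mu_m(a)\le\mu_m(b)$ for all monomials $m$ of $a$.*

*Proof.* Lemma 4.4 and additivity show that 1 implies 2, and 2 clearly implies 3.

Assume 3. Write $a=a_0+a_1$, where $a_1$ collects the monomials $m$ with $\mu_m(b)=\infty$. Repeated use of Lemma 4.5 gives $b+a_1\lesssim b$. For a monomial $m$ of $a_0$, both $\mu_m(a)$ and $\mu_m(b)$ are finite, so they count the monomials equivalent to $m$. Hence the monomials of $a_0$ can be sent injectively to equivalent monomials of $b$, and $a_0\lesssim b$. Therefore $a\lesssim b+a_1\lesssim b$. ∎

**Corollary 4.7 (decidability of injective extension).** *Given a signature and a reversible system $\mathcal R$ for $f$, both as in Section 2, it is decidable whether $\mathcal R$ has an injective extension. If it has one, one can be computed.*

*Proof.* Compute partitions of $A_{\mathcal R}$ and $B_{\mathcal R}$, and test condition 3 of Theorem 4.6 on their weights. Then apply Theorem 3.6 and Proposition 2.6. ∎

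**Example 4.8.** We continue Example 3.4. The monomials $1$, $Z$, and $Z^2L$ all have multiplicity $\infty$ in $1+ZL$, so $\mathcal R_1$ has an injective extension. Since $\mu_{Z^2}(1+Z)=0$, the system $\mathcal R_2$ has none.

We next show that the complements need not be written down. Recall that PP contains NP and the comparison of two #P functions. Deciding whether at least half of all assignments satisfy a propositional formula is PP-complete (see [11]). Moreover, PP is closed under polynomial-time truth-table reductions [10].

In the next theorem, numbers are written in binary, and the input system is assumed to be reversible.

**Theorem 4.9 (complexity).** *Fix a signature and the sorts of $f$.*

1. *Given finite sets $P,P',Q,Q'$ of cells, deciding $\mathcal G(P)\setminus\mathcal G(P')\preceq\mathcal G(Q)\setminus\mathcal G(Q')$ is in PP. Hence so is the existence of an injective extension, when the domain and range of each rule are supplied as cells.*
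2. *The latter problem is PP-complete when $f$ maps integer lists to integer lists.*
3. *It is solvable in polynomial time when the supplied cells have the constraint $\mathsf{true}$ and the domains are pairwise disjoint.*

*Proof (Sketch).* Only polynomially many monomials are relevant. After changing the weights within their $\approx$-classes, occurrence of a monomial is an NP property, and the coefficients of thin monomials are #P functions. In case 3, the weights are obtained by subtracting polynomials. Appendix A gives the full proof. ∎

**Example 4.10.** Even in case 3, complements can be superpolynomially large. Let Boolean lists of length $\binom k2$, with $k\ge4$, record the games of a tournament, as in the sink function of [6]. Let the term $\ell_i$ say that player $i$ wins every game. The $k$ rules $f(\ell_i)\to\ell_i$ have disjoint domains, and they miss at least half of all tournaments. A cell of the complement that contains a tournament must fix a lost game for each player, so it covers at most a $2^{-k}$ fraction of the tournaments. Thus at least $2^{k-1}$ cells are needed.

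## 5 Bijective Extensions

In this section, we determine when embeddings in both directions yield a bijection. We then treat a second class of signatures, in which they need not.

### 5.1 The Schröder–Bernstein Property

**Definition 5.1.** A signature has the *Schröder–Bernstein property* if $A\preceq B$ and $B\preceq A$ imply $A\cong B$ for all regions $A,B$.

For a polynomial $g$, let $\delta(g)$ be the number of monomials $m$ of $g$, counted with their coefficients, such that $\mu_m(g)<\infty$. For a unary component $C$, let $g_C=\sum_{X\in C}g_X$. A component $C\ne\{Z\}$ is *closed* if $p_X\in\mathbb N[C]$ for all $X\in C$.

**Theorem 5.2 (characterization).** *A signature has the Schröder–Bernstein property iff every component $C\neq\{Z\}$ satisfies the following conditions:*

- *(a) if $C$ is thin, then $\delta(g_C)\le1$;*
- *(b) if $C$ is unary and thick, then $\delta(g_C)=0$ and $\det(I-M)=\pm1$;*
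- *(c) if $C$ is closed and not unary, then $1$ lies in the ideal of $\mathbb Z[C]$ generated by the polynomials $X-p_X$ with $X\in C$.*

*Proof (Sketch).* The property is equivalent to Lemma 4.5 holding with $\approx$ in place of $\lesssim$. The conditions give this by induction over the components. If a condition fails, we construct an additive invariant that separates some $X$ from $X+m$, although $\mu_m(X)=\infty$. Appendix B gives the full proof. ∎

The conditions are decidable, since ideal membership in polynomial rings over $\mathbb Z$ is decidable (see [3]).

**Example 5.3.** For signatures with one recursive term sort $X$, we obtain the following.

| Data type | $p_X$ | Schröder–Bernstein |
|---|---|---|
| integer lists | $1+ZX$ | yes |
| binary trees with integer leaves | $Z+X^2$ | yes |
| Peano numerals | $1+X$ | yes |
| unlabelled binary trees | $1+X^2$ | no, by (c) |
| Boolean lists | $1+2X$ | no, by (b) |
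| binary strings ending in an integer | $Z+2X$ | yes |
| ternary strings ending in an integer | $Z+3X$ | no, by (b) |

Proposition 2.6 and Theorems 3.6, 4.6, and 4.9 now give the following result.

**Corollary 5.4.** *Over a signature satisfying (a)–(c), a reversible system $\mathcal R$ for $f$ has a bijective extension iff $w(A_{\mathcal R})$ and $w(B_{\mathcal R})$ have the same multiplicities. This is decidable, and it is in PP under the assumptions of Theorem 4.9(1).*

**Example 5.5.** Let $T$ be the sort of trees in Example 1.2. The complements for $\mathcal R_4$ have weights $T^3$ and $Z+T^3$. Their multiplicities agree, so $\mathcal R_4$ has a bijective extension.

For $\mathcal R_3$, the weights are $T^3$ and $1+T^3$, and their multiplicities also agree. By Lemma 4.4, however, a conversion starting from $T^3$ stays in $\mathbb N[T]$. It therefore preserves evaluation at a complex root of $T=1+T^2$, as in [4]. Hence $T^3\not\approx1+T^3$.

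### 5.2 Sorts That Store Integers

The last row of Example 5.3 shows that integers do not always restore the Schröder–Bernstein property. They do ensure decidability when every recursive sort can store one.

**Theorem 5.6.** *For signatures in which every recursive sort has a ground term containing an integer, it is decidable whether a reversible system for $f$ has a bijective extension.*

*Proof.* We have to decide $a\approx b$. The assumption gives $Z\lesssim V$, and hence $V+1\approx V$, for all $V\in\mathcal X$. By Lemma 4.4, we may reject unless $D(a)=D(b)$. Call this set $D$, and let

$$J=\{m\mid mV\in D\text{ for some }V\in\mathcal X\},\qquad F=D\setminus J.$$

The set $F$ is an antichain for divisibility, so it is finite by Dickson's lemma. It is computable because $D$ is effectively definable. The set $J$ is closed under moves. For $m\in J$, choose $V$ with $mV\in D$. From $mV\lesssim a$ and $mV+m\approx mV$ we get $a+m\approx a$, and likewise $b+m\approx b$.

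Let $\pi$ delete the monomials in $J$. Let $\equiv$ be the congruence on the free commutative monoid over $F$ generated by $n\equiv\pi(e)$ for the finitely many steps $n\to e$ with $n\in F$. We claim that $a\approx b$ iff $\pi(a)\equiv\pi(b)$.

A conversion from $a$ to $b$ uses only monomials in $D$. The map $\pi$ turns each of its steps into an equality or an application of a generating relation. This proves one direction.

Conversely, relate two polynomials $c,c'$ if $c+j\approx c'+j'$ for some sums $j,j'$ of monomials in $J$. This is an additive congruence. It contains $\equiv$ and relates each $c$ to $\pi(c)$. Thus $\pi(a)\equiv\pi(b)$ gives $a\approx a+j\approx b+j'\approx b$.

Finally, the word problem for finitely presented commutative monoids is decidable [15]. ∎

## 6 Related Work

The complement algorithms in [14,16] and the quasi-reducibility check of Kop [12] examine left-hand sides only. We are not aware of an earlier treatment of extensions that preserve injectivity.

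Linear rules that are non-overlapping on both sides underlie Abramsky's reversible automata [1] and symmetric pattern matching [20]. There, the conditions are imposed on a given program, whereas we ask whether suitable rules exist. Nishida, Palacios, and Vidal [17] make functions injective by adding a trace to the result. In our problem, the result sort and the given rules stay unchanged.

The closest mathematical work is that of Blass [4]. He proved Theorem 3.6(1) for unlabelled binary trees without constraints, using weights and expansion to a common depth. He also showed that trees and pairs of trees embed into each other but admit no bijection of this kind. Theorem 5.2 identifies exactly the signatures with such a failure.

Fiore [8] decided isomorphism for a single generic recursive polynomial type. Our results on bijections are incomparable with his: they allow several sorts and constraints, but exclude, for instance, unlabelled trees. Fiore and Leinster [9] studied the preorder $\lesssim$ for one equation $X=p(X)$. They showed that non-constant polynomials are greatest elements when $p(0)\ne0$ and $\deg p\ge2$. Theorem 4.6 contains this case and determines the preorder for every signature of Section 2. In Appendix B we use their way of turning a ring identity into an identity without subtraction.

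Several ingredients have counterparts in the theory of refinement monoids. When all $p_X$ are linear and integers are absent, the steps on linear polynomials present a graph monoid, for which confluence is a standard tool [2]. Invariants with values in $\mathbb N\cup\{\infty\}$ are familiar from primitive monoids [19]. The cokernel of $I-M$ behind condition (b) is the Bowen–Franks group [5].

## 7 Conclusion

For linear non-erasing rules with constructor right-hand sides and linear integer constraints, we showed that the existence of an injective extension is decided by the multiplicities of two complements. We determined the signatures for which these multiplicities also classify regions up to bijection. We also decided bijective extension when every recursive sort can store an integer.

We have not treated bijective extension for the remaining signatures, or the complexity when the signature is part of the input. Other built-in theories would require a replacement for Theorem 2.1.

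## A Proof of Theorem 4.9

We use the following standard facts [21]. Integer linear feasibility is in NP. Every non-empty rational polyhedron is the sum of a polytope and its recession cone. The dimension of this cone is computable in polynomial time, and vertices have polynomial bit length.

**Lemma A.1.** *For the solution set $S$ of a given constraint and a given $d\ge1$, the property $\dim S\ge d$ is in NP. If $S$ is finite, then its elements have polynomial bit length.*

*Proof.* Choose truth values for the inequalities, and residues for the terms in congruences, so that the constraint becomes true. Each choice gives a system $Ux\le v$ together with congruences. The set $S$ is the union of the solution sets $T$ of these systems.

Let $T$ contain a point $x_0$, and let $j$ be the dimension of the cone $Ux\le0$. We claim that $\dim T=j$. Take $j$ linearly independent integer vectors in the cone and multiply them by the product of the moduli. Adding their $\mathbb N$-combinations to $x_0$ stays in $T$, so $\dim T\ge j$. Conversely, $T$ lies within bounded distance of the linear span of the cone. This span is rational, so $T$ lies in finitely many of its translates, and $\dim T\le j$.

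To certify $\dim S\ge d$, guess a system and a solution, and compute $j$. If $S$ is finite, then every non-empty $T$ lies in a bounded polyhedron $Ux\le v$, whose vertices bound its elements. ∎

*Proof of statement 1.* Let $\Pi$ be the set of constructor positions in the input. Split the variables of non-recursive sorts in the $\Pi$-skeletons until none remains, and call the results *full skeletons*. As the signature is fixed, they have size at most some $K=O(|\Pi|+1)$. With canonical variable names, they are recognizable in polynomial time.

The first difference has a partition into cells $s[\phi_s]$, where $s$ ranges over the full skeletons and $\phi_s$ is computable from $s$ and the input in polynomial time. Let $S_s$ be the solution set, and let $n_s$ be the product of the sorts of the term variables of $s$. The weight is $a=\sum_s\langle S_s\rangle n_s$.

By Lemma A.1, there is a polynomial bound on the bit length of the elements of all finite $S_s$. Let $S'_s$ consist of the elements of $S_s$ within this bound, whether or not $S_s$ is finite. Let $H$ be the set of monomials $n_sZ^d$ with $1\le d\le\dim S_s$, and put

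$$\hat a=\sum_s|S'_s|\,n_s+\sum_{m\in H}m.$$

We claim that $\hat a\approx a$. Fix $n$ and consider the skeletons with $n_s=n$. If all their solution sets are finite, they contribute the same to $a$ and $\hat a$. Otherwise both contributions are $\approx nZ^d$, where $d$ is the largest dimension among them.

Define $\hat b$ in the same way for the second difference. Whether a monomial occurs in $\hat a$, or in $\hat b$, is an NP question. The coefficient of a monomial without the factor $Z$ is a #P function.

Since $\mathcal X$ is fixed, there are polynomially many monomials of degree at most $K$. We tabulate $\sqsubseteq$ on them in polynomial time. Indeed, $m\sqsubseteq1$ iff $m=1$, and $m\sqsubseteq nX$ iff $m=m_1m_2$ with $m_1\sqsubseteq n$ and $m_2$ in the fixed definable set $D(X)$.

For each such monomial $m$, ask whether it occurs in $\hat a$ and whether it occurs in $\hat b$. For thin $m$, also ask whether $\hat a$ has at most as many monomials equivalent to $m$ as $\hat b$ has. These are polynomially many non-adaptive PP queries. The occurrence queries determine which multiplicities are zero or infinite, and the remaining queries compare the others. By Theorem 4.6 and [10], the problem is in PP. ∎

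*Proof of statement 2.* Let $\Phi$ be a propositional formula in $x_1,\dots,x_k$, read as a constraint on $\{0,1\}^k$. Let $\beta$ say that all $x_i$ lie in $\{0,1\}$, and write $t(y)$ for the list with entries $x_1,\dots,x_k,y$. Take the rules

$$\begin{array}{ll}
f(t(y))\to t(y')&[\beta\land\Phi\land y\ge0\land y'=y+1]\\
f(t(y))\to t(y')&[\beta\land\neg\Phi\land y'\ge0\land y=y'+1]\\
f(t(y))\to t(y)&[\neg\beta\lor y<0].
\end{array}$$

Add $k+2$ rules that return the lists of all other lengths unchanged. This system is reversible, and the cells for its domains and ranges can be written down in polynomial time.

The missing arguments are the lists $t(0)$ with $\beta\land\neg\Phi$. The missing results are those with $\beta\land\Phi$. Hence an injective extension exists iff at least half of all assignments satisfy $\Phi$. ∎

*Proof of statement 3.* Let $W(\iota,q)=\langle\iota\rangle$ if $\iota$ is *int* or the position $q$ is outside $\Pi$. Otherwise let

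$$W(\iota,q)=\sum_{c\,:\,\iota_1\times\dots\times\iota_k\to\iota}\ \prod_{i=1}^kW(\iota_i,qi).$$

These polynomials have a fixed number of indeterminates, degree $O(K)$, and coefficients of $O(K)$ bits. They are therefore computable in polynomial time.

The total weight of the $\Pi$-skeletons of sort $\iota$ is $W(\iota,\varepsilon)$. The total weight of those that are instances of a left-hand side $\ell$ is the product of the $W(\kappa,q)$ over the variables of $\ell$, where $\kappa$ and $q$ are the sort and position of the variable. Each skeleton is an instance of exactly one left-hand side or overlaps none. Subtracting these products from $W(\iota,\varepsilon)$, with $\iota$ the sort of the $f$-patterns, thus gives $w(A_{\mathcal R})$.

The ranges are disjoint by injectivity, so $w(B_{\mathcal R})$ is obtained in the same way. We then apply Theorem 4.6, using the table for $\sqsubseteq$. ∎

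## B Proof of Theorem 5.2

We say that $a$ *absorbs* $m$ if $a+m\approx a$. If $a$ absorbs $m$ and $a\lesssim b$, then $b$ absorbs $m$. A monomial $n$ is *good* if it absorbs every $m$ with $\mu_m(n)=\infty$.

**Lemma B.1.** *Let $\mathcal Y$ be a union of components whose sorts are all good. Then:*

1. *every monomial over $\mathcal Y$ is good;*
2. *thin monomials $m\sim n$ over $\mathcal Y$ satisfy $m\approx n$;*
3. *polynomials $a,b$ over $\mathcal Y$ with $a\lesssim b\lesssim a$ satisfy $a\approx b$.*

*Proof.* For 1, let $n=X_1\cdots X_k$ and $\mu_m(n)=\infty$. Write $m=m_1\cdots m_k$ with $m_i\sqsubseteq X_i$. Some $i$ has $\mu_{m_i}(X_i)=\infty$, since otherwise $n$ would be thin and equivalent to $m$. Then $(m/m_i)X_i$ absorbs $m$, and $(m/m_i)X_i\sqsubseteq n$.

For 2, by Lemma 4.4 it suffices to consider one idle move from $uX$ to $uX^+$. The monomials of $ug_X$ are strictly below $uX^+$. By 1, we get $uX\approx uX^++ug_X\approx uX^+$.

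For 3, the polynomials $a$ and $b$ have the same multiplicities by Theorem 4.6. Write $a=a_0+a_1$ and $b=b_0+b_1$, where $a_1,b_1$ collect the monomials of infinite multiplicity. The monomials of $a_0$ and $b_0$ are thin and can be paired off by $\sim$, so $a_0\approx b_0$ by 2. By 1, we obtain $a\approx a+b_1\approx b+a_1\approx b$. ∎

**Lemma B.2.** *The Schröder–Bernstein property holds iff every $X\in\mathcal X$ is good.*

*Proof.* If every sort is good, apply Lemma B.1(3) and Theorem 3.6.

Conversely, let $\mu_m(X)=\infty$, so that $X\lesssim X+m\lesssim X$. The ground terms of sort $X$ form a region of weight $X$. By Theorem 3.6, it has a subregion of weight $\approx X+m$, and the two regions embed into each other. The property gives $X+m\approx X$. ∎

It remains to show that all sorts are good iff (a)–(c) hold. For a unary component $C$ and $X\in C$, we write $g=g_C$ and use $D(X)=C\uplus D(g)$.

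*Sufficiency.* We use induction over the components. The sort $Z$ is good by Definition 3.1. Let $X\in C\ne\{Z\}$, and assume that all sorts strictly below $C$ are good.

*Case where $C$ is not unary.* We first show that every sort in or below $C$ absorbs $1$. Sorts strictly below $C$ do so because they are good. If $C$ is not closed, there is such a sort, and the sorts of $C$ inherit the property from it.

If $C$ is closed, then (c) gives $1=\sum_{V\in C}(\alpha_V-\beta_V)(V-p_V)$ with $\alpha_V,\beta_V\in\mathbb N[C]$. Rearranging,

$$1+\sum_V(\alpha_Vp_V+\beta_VV)=\sum_V(\alpha_VV+\beta_Vp_V).$$

Hence $c=\sum_V(\alpha_V+\beta_V)V$ absorbs $1$. As $C$ is closed and not unary, we have $X^2\sqsubseteq X$. So every monomial over $C$ has infinite multiplicity in $X$, and $c\lesssim X$ by Theorem 4.6. Thus every sort of $C$ absorbs $1$.

Since $C$ is not unary, $XV\sqsubseteq X$ for some sort $V$ in or below $C$. For every $m\sqsubseteq X$, the monomial $mV$ absorbs $m$, and $mV\sqsubseteq X$. Hence $X$ is good.

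*Case where $C$ is unary.* By Lemma B.1(1), the monomials of $g$ are good. So $X$ absorbs every $m$ with $\mu_m(g)=\infty$.

Suppose that $C$ is thin. It remains to treat $m\in D(g)$ with $\mu_m(g)$ finite. Then $m\sim u$ for a thin monomial $u$ of $g$ with $\mu_u(g)$ finite, and $m\approx u$ by Lemma B.1(2). By (a), all monomials of $g-u$ have infinite multiplicity in $g$, so $X$ absorbs them. Going once around the cycle gives

$$X\approx X+g\approx X+u\approx X+m.$$

Suppose that $C$ is thick. As $\delta(g)=0$, the sort $X$ absorbs all of $D(g)$, and it remains to treat $m=Y\in C$. Put $q_V=p_V-g_V$, so that $X+q_V\approx X+V$. The elements $V-q_V$ are the rows of $I-M$. By (b), we can write

$$Y=\sum_{V\in C}(\alpha_V-\beta_V)(V-q_V)\qquad\text{with }\alpha_V,\beta_V\in\mathbb N.$$

Rearranging as above and adding $X$ to both sides shows that $c=X+\sum_V(\alpha_V+\beta_V)V$ absorbs $Y$. Since $C$ is thick, $c\lesssim X$, so $X$ absorbs $Y$.

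*Necessity.* Assume that all sorts are good, and let $X\in C\neq\{Z\}$. Consider a map $\nu$ from a set $D(a)$ to an abelian group, extended additively. Call it an *invariant* if $\nu(n)=\nu(e)$ for every step $n\to e$ with $n\in D(a)$. By Lemma 4.4, a conversion starting from $X$ uses only monomials in $D(X)$. As $X$ is good, we obtain:

$$\text{every invariant on }D(X)\text{ vanishes on all }m\text{ with }\mu_m(X)=\infty.\tag{$*$}$$

If $C$ is closed and not unary, the quotient map to $\mathbb Z[C]/(V-p_V\mid V\in C)$ is an invariant on $D(X)$. By $(*)$, it vanishes on $1$, which proves (c).

Let $C$ be unary. Every $m\in D(g)$ has $\mu_m(X)=\infty$. If $u$ is a monomial of $g$ with $\mu_u(g)$ finite, then $\mu_u(n)\le\mu_u(g)$ for all $n\in D(g)$. Thus $\mu_u$ is an integer-valued invariant on $D(g)$ with $\mu_u(u)=1$.

Suppose that $C$ is thin. An invariant $\nu$ on $D(g)$ with $\nu(g)=0$ extends to $D(X)$, because the equations $\nu(V)=\nu(V^+)+\nu(g_V)$ can be solved around the cycle. If $\delta(g)\ge2$, then one of the following holds:

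- Some monomial $u$ of $g$ has $2\le\mu_u(g)<\infty$. Take $\nu=\mu_u$ modulo $\mu_u(g)$.
- Two inequivalent monomials $u,u'$ of $g$ have multiplicity $1$ in $g$. Take $\nu=\mu_u-\mu_{u'}$.

In both cases $\nu(g)=0$ and $\nu(u)\neq0$, contradicting $(*)$. This proves (a).

Suppose that $C$ is thick. Send $D(g)$ to $0$, and send each $V\in C$ to its class in the quotient of $\mathbb Z^C$ by the rows of $I-M$. This is an invariant on $D(X)$. By $(*)$, the quotient is trivial, so $\det(I-M)=\pm1$.

Consequently, every integer-valued invariant $\nu$ on $D(g)$ extends to $D(X)$, by solving $\nu(V)-\sum_YM_{VY}\nu(Y)=\nu(g_V)$ over $\mathbb Z$. If $\delta(g)>0$, extending some $\mu_u$ contradicts $(*)$. This proves (b). ∎
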